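# A Short Convergence Proof for the Sinkhorn-type Algorithm in Constrained Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn algorithm extends to optimal transport (OT) with linear equality and inequality constraints by adding a third update to the row and column scalings. Tang et al. (2024) proved that a greedy form of this method reaches $\epsilon$-stationarity in $O(c_g\epsilon^{-2})$ iterations, where $c_g$ is the initial dual gap. Most of their proof estimates the progress made by the third update. We prove the same theorem, for the same selection rule, with no such estimate. The rule cannot select the third update twice in a row, so the progress made by the scalings already bounds the number of iterations. The only tool needed is Pinsker's inequality. We also give short, separate proofs of sharper forms of their per-step and approximation bounds, and a rate for the cyclic form of the algorithm.

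## 1. Introduction

Entropic regularization reduces optimal transport to matrix scaling (Sinkhorn, 1964; Cuturi, 2013). In applications, the transport plan must often satisfy further linear conditions. A basic instance is

$$
\min_{P\ge 0,\; P\mathbf 1=r,\; P^\top\mathbf 1=c} C\cdot P\qquad\text{subject to } D\cdot P\ge 0,
$$

with cost matrix $C$, marginals $r,c$, and constraint matrix $D$. Tang et al. (2024) solve the entropic version of such problems with three updates of a dual function $f$: a row scaling, a column scaling, and a maximization over the multipliers $a$ of the extra constraints.

Without extra constraints, the convergence analysis is brief. A scaling raises $f$ by a multiple of a Kullback–Leibler divergence, and Pinsker's inequality compares this divergence with the marginal error (Altschuler et al., 2017). The $a$ update, however, has no closed form. To bound its gain, Tang et al. pass to a log-sum-exp function, bound its Hessian through a covariance representation, and analyze a truncated trial step in two cases. Their main convergence theorem rests on this bound. One is led to ask:

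> *Does the convergence theorem need any estimate for the constraint update?*

It does not. An $a$ update sets its own greedy score to zero, so the next step is a scaling. That scaling was selected for having the largest score, and its gain is exactly its score divided by the regularization parameter. Its gain therefore controls the whole gradient, including the residuals of the extra constraints.

### 1.1 Contributions

Theorems 1–3 are numbered as their counterparts in Tang et al. (2024).

- Our main contribution is a proof of the convergence theorem, Theorem 3, with an explicit iteration count. The proof, in Appendix C, uses neither Theorem 1 nor Theorem 2.
- Although the per-step bound is no longer needed, we recover it with better constants and without a trial step (Theorem 2).
- We prove the exponential approximation bound directly, removing a factor $K+1$ and the restriction on the regularization parameter (Theorem 1).
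- We show that the cyclic algorithm has an $\epsilon^{-2}$ rate whose constant depends on the constraints only through $c_g$ (Theorem 4).

### 1.2 Related literature

**Constrained optimal transport.** The formulation, the algorithm and the greedy rule studied here are due to Tang et al. (2024), whose proof of Theorem 3 is the only earlier one we know. Iterative Bregman projections for constrained OT were developed by Benamou et al. (2015). Recently, Peyré (2026) proved an $O(1/k)$ dual rate for two-block cyclic projections with bounded iterates, and Acharya et al. (2026) gave an $O(\epsilon^{-2})$ feasibility bound for a sequential projection method in non-conservative OT. These results concern fixed update orders.

**Analysis of scaling algorithms.** Our treatment of the row and column steps is that of Altschuler et al. (2017). Theorems 2 and 4 use the classical identity between a dual gain and a primal divergence, a form of the Pythagorean relation of Bregman (1967) and Csiszár (1975). Combining it with Pinsker-type inequalities is standard; see Peyré (2026). Exponential accuracy of the entropic penalty goes back to Cominetti and San Martín (1994). Our proof of Theorem 1 borrows the vertex decomposition of Weed (2018).

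**Exact block optimization.** Nutini et al. (2015, Section 5.1) observed that greedy coordinate descent with exact optimization never repeats a coordinate immediately, and used this to improve linear rates. Beck (2015) and Diakonikolas and Orecchia (2018) obtained rates independent of the smoothness of one exactly optimized block, for methods that visit this block at every other step. Our proof of Theorem 3 combines these two ideas. What we add is the observation that, for the rule of Tang et al., they make the analysis of the constraint update unnecessary.

## 2. Foundations of constrained entropic optimal transport

**Notations.** Inner products $A\cdot B$, norms, logarithms and exponentials of arrays are all entrywise. For positive arrays $u,v$, put

$$
\mathrm{KL}(u\|v)=\sum_i\Big(u_i\log\frac{u_i}{v_i}-u_i+v_i\Big).
$$

This is the usual divergence when $u$ and $v$ have equal sums. We use Pinsker's inequality in the form

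$$
\mathrm{KL}(u\|v)\ge\frac{\|u-v\|_1^2}{2\max(\|u\|_1,\|v\|_1)}. \tag{1}
$$

It follows from Taylor's formula and the Cauchy–Schwarz inequality:

$$
\mathrm{KL}(u\|v)=\int_0^1(1-t)\sum_i\frac{(u_i-v_i)^2}{tu_i+(1-t)v_i}\,dt\ \ge\int_0^1\frac{(1-t)\,\|u-v\|_1^2}{\|tu+(1-t)v\|_1}\,dt .
$$

**Background.** Fix probability vectors $r,c\in\mathbb R^n$ and matrices $C,D_1,\dots,D_M\in\mathbb R^{n\times n}$. The $M=K+L\ge1$ extra constraints consist of $K$ inequalities and $L$ equalities. We write $c_d=\max_m\|D_m\|_\infty$ and assume $c_d>0$. The constrained OT problem is to minimize $C\cdot P$ over the polytope

$$
\mathcal P=\{P\ge0:\ P\mathbf 1=r,\ P^\top\mathbf 1=c,\ D_k\cdot P\ge0\ (k\le K),\ D_m\cdot P=0\ (m>K)\}.
$$

**Entropic regularization.** For $\eta>0$, let $P_\eta^\star$ minimize

$$
\eta\, C\cdot P+\sum_{ij}P_{ij}\log P_{ij}+\sum_{k\le K}(D_k\cdot P)\log(D_k\cdot P) \tag{2}
$$

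over $\mathcal P$, with $0\log0=0$. The error caused by the penalty is exponentially small (proof in Appendix A).

**Theorem 1.** *Suppose that $C\cdot P$ has a unique minimizer $P^\star$ on $\mathcal P$, and that $\|D_k\|_\infty\le1$ for $k\le K$. Let $\Delta$ be the least value of $C\cdot(V-P^\star)$ over the vertices $V\ne P^\star$ of $\mathcal P$, with $\Delta=\infty$ if there are none. Then, for every $\eta>0$,*

$$
\|P^\star_\eta-P^\star\|_1\le 8\,n^{\frac2{K+1}}\exp\Big(-\frac{\eta\Delta}{K+1}\Big).
$$

**Variational formulation.** To a dual variable $z=(x,y,a)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^M$, associate the matrix and slack vector

$$
P=\exp\Big(\eta\big(-C+\textstyle\sum_m a_mD_m+x\mathbf 1^\top+\mathbf 1y^\top\big)-1\Big),\qquad s=(e^{-\eta a_k-1})_{k\le K}.
$$

The dual objective, or Lyapunov function, is the concave function

$$
f(z)=r\cdot x+c\cdot y-\frac1\eta\big(\|P\|_1+\|s\|_1\big). \tag{3}
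$$

With the convention $s_m=0$ for $m>K$, its gradient is

$$
\nabla f=(r-P\mathbf 1,\ c-P^\top\mathbf 1,\ d),\qquad d_m=s_m-D_m\cdot P. \tag{4}
$$

For an initial point $z^0$, set $c_g=\max f-f(z^0)$. As in Tang et al., this definition presupposes that the maximum is attained. By (4), the entries of $r$ and $c$ are then positive.

## 3. The algorithm

**Update steps.** The method of Tang et al. uses three exact maximizations.

1. The $x$ update maximizes $f$ over $x$, which gives $x'=x+(\log r-\log P\mathbf 1)/\eta$.
2. The $y$ update maximizes $f$ over $y$, which gives $y'=y+(\log c-\log P^\top\mathbf 1)/\eta$.
3. The $a$ update moves to $(x+t\mathbf 1,y,a')$, where $(t,a')$ maximizes $f(x+t\mathbf 1,y,a')$.

We call the first two *scalings*. Existence of the third maximizer is implicit in the original description, and we verify it in Remark 1. No update decreases $f$. The first-order conditions of the three updates are, respectively, $P\mathbf 1=r$, $P^\top\mathbf 1=c$, and $\|P\|_1=1,\ d=0$. In particular,

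$$
\|P\|_1=1\ \text{ after every update},\qquad d=0\ \text{ after an $a$ update}. \tag{5}
$$

**Order of the updates.** The *cyclic algorithm* repeats the sweep $x,y,a$. The *greedy algorithm* computes the scores

$$
\begin{gathered}
Q_x=\mathrm{KL}(r\|P\mathbf 1),\qquad Q_y=\mathrm{KL}(c\|P^\top\mathbf 1),\\
Q_a=\frac1\eta\sum_{k\le K}\min\Big(\frac{|d_k|}8,\frac{d_k^2}{b}\Big)+\frac1\eta\sum_{m>K}\frac{d_m^2}{2Mc_d^2},\qquad b:=8c_d+4Mc_d^2,
\end{gathered}
$$

and in each iteration performs one update of largest score. Ties may be broken in any way. Our analysis allows the first update to be arbitrary, so the convention for $\mathrm{KL}$ at an unnormalized initial point is immaterial.

## 4. Convergence analysis

We first record the gain of a single update (proof in Appendix B). In Tang et al. this estimate is the basis of the convergence theorem. Here it is a separate result.

**Theorem 2.** *Suppose $\|P\|_1=1$. The $x$ and $y$ updates increase $f$ by exactly $Q_x/\eta$ and $Q_y/\eta$. The $a$ update increases $f$ by at least*

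$$
\frac1{2\eta}\sum_{k\le K}\frac{d_k^2}{|d_k|+c_d+Mc_d^2}+\frac1{2\eta}\sum_{m>K}\frac{d_m^2}{Mc_d^2}\ \ge\ Q_a. \tag{6}
$$

The factor $1/\eta$ in the two scaling identities is missing from equations (10)–(11) of Tang et al. Their convergence theorem remains true, and we prove it for the selection rule exactly as they state it (proof in Appendix C).

**Theorem 3 (main theorem).** *Let $\epsilon>0$, and put*

$$
\delta=\frac{\epsilon}{M+2},\qquad q=\min\Big(\frac{\delta^2}2,\ \frac{\delta}{8\eta},\ \frac{\delta^2}{\eta b}\Big).
$$

*From any initial point, the greedy algorithm reaches a point with $\|\nabla f\|_1\le\epsilon$ within $2+2\eta c_g/q$ iterations. The matrix $P$ at this point satisfies*

$$
\|P\mathbf 1-r\|_1+\|P^\top\mathbf 1-c\|_1+\sum_{k\le K}|\min(D_k\cdot P,0)|+\sum_{m>K}|D_m\cdot P|\le\epsilon. \tag{7}
$$

For $\epsilon\le1$, the iteration count is at most

$$
2+2\eta\,(M+2)^2\max(2,8\eta,\eta b)\;c_g\,\epsilon^{-2}.
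$$

This is the $O(c_g\epsilon^{-2})$ bound of Tang et al. As in their proof, the constant depends only on $\eta$, $M$ and $c_d$. The additive term $2$ can be absorbed uniformly in $c_g$ (Remark 3).

Tang et al. introduced the greedy rule for the sake of their analysis. The cyclic algorithm also admits a bound (proof in Appendix D).

**Theorem 4.** *For every $\epsilon>0$, one of the first $\lfloor10\,\eta c_g\epsilon^{-2}\rfloor+1$ sweeps of the cyclic algorithm ends at a point satisfying $\|\nabla f\|_1\le\epsilon$ and (7).*

## 5. Conclusion

The greedy Sinkhorn-type algorithm converges for the same reason as the ordinary Sinkhorn algorithm. The proof uses only three properties of the constraint update: it does not decrease $f$, it leaves $P$ with unit mass, and it makes its own score small. The same argument therefore covers inexact inner solvers with these properties (Remark 2).

## A. Proof of Theorem 1

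*Proof.* We may assume $P_\eta^\star\ne P^\star$. Following Weed (2018), write $P^\star_\eta=(1-\lambda)P^\star+\lambda W$, where $0<\lambda\le1$ and $W$ is a convex combination of the vertices other than $P^\star$. Then $C\cdot(W-P^\star)\ge\Delta$ and $\|P^\star_\eta-P^\star\|_1\le2\lambda$.

Let $u=(P^\star,(D_k\cdot P^\star)_{k\le K})$ and $v=(W,(D_k\cdot W)_{k\le K})$. Their entries lie in $[0,1]$ and their matrix parts have unit mass, so

$$
\sum_i(u_i-v_i)\le K,\qquad \sum_iv_i\le K+1,\qquad -\sum_iv_i\log v_i\le2\log n+\frac Ke .
$$

Discard the coordinates where both $u$ and $v$ vanish, and put $p=(1-t)u+tv$. The objective (2) at $(1-t)P^\star+tW$ is convex in $t\in[0,1]$ and minimal at $t=\lambda$. Its derivative is therefore nonpositive for $0<t<\lambda$. Since $tv_i\le p_i\le1$, this gives

$$
\begin{aligned}
\eta\Delta&\le\sum_i(u_i-v_i)(1+\log p_i)\le K-\sum_iv_i\log(tv_i)\\
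&\le K\Big(1+\frac1e\Big)+2\log n+(K+1)\log\frac1t .
\end{aligned}
$$

As $e^{1+1/e}<4$, we obtain $t\le4n^{2/(K+1)}e^{-\eta\Delta/(K+1)}$. Let $t\uparrow\lambda$. ∎

## B. Proof of Theorem 2

Write $w=(P,s)$, and use primes for quantities at a second point $z'$. By the definitions of $P$ and $s$,

$$
\frac1\eta\, w'\cdot(\log w'-\log w)=P'\mathbf 1\cdot(x'-x)+P'^\top\mathbf 1\cdot(y'-y)-d'\cdot(a'-a).
$$

Together with (3) and (4), this yields

$$
f(z')-f(z)=\frac1\eta\mathrm{KL}(w'\|w)+\nabla f(z')\cdot(z'-z).
$$

If $z'$ maximizes $f$ on an affine subspace containing $z$, the last term vanishes, and so

$$
\eta\big(f(z')-f(z)\big)=\mathrm{KL}(w'\|w)=\mathrm{KL}(P'\|P)+\sum_{k\le K}\mathrm{KL}(s_k'\|s_k). \tag{8}
$$

*Proof of Theorem 2.* An $x$ update changes neither $\|P\|_1=1$ nor $s$. By (3), its gain is $r\cdot(x'-x)=Q_x/\eta$. The $y$ update is symmetric.

For the $a$ update, put $\rho=\|P'-P\|_1$ and $\sigma_m=|s'_m-s_m|$, so that $\sigma_m=0$ for $m>K$. Since $d'=0$, we have $|d_m|\le\sigma_m+c_d\rho$. For $k\le K$, both $s_k'=D_k\cdot P'$ and $s_k=d_k+D_k\cdot P$ are at most $|d_k|+c_d$. Apply (1) to each term of (8), and divide $\rho^2$ into $M$ equal parts:

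$$
2\eta\big(f(z')-f(z)\big)\ge\sum_{k\le K}\Big(\frac{\sigma_k^2}{|d_k|+c_d}+\frac{(c_d\rho)^2}{Mc_d^2}\Big)+\sum_{m>K}\frac{(c_d\rho)^2}{Mc_d^2}.
$$

The Cauchy–Schwarz inequality $\alpha^2/A+\beta^2/B\ge(\alpha+\beta)^2/(A+B)$ now bounds the gain below by the left side of (6). That side is at least $Q_a$ because $2(|d_k|+c_d+Mc_d^2)\le\max(8|d_k|,b)$. ∎

**Remark 1 (the updates exist).** Let $z^*$ maximize $f$, with associated array $w^*$. By (8), $\eta(f(z^*)-f(z))=\mathrm{KL}(w^*\|w)$. This is a continuous function of $\log w$ that tends to infinity as $\|\log w\|_\infty\to\infty$. When $z$ ranges over an affine subspace, so does $\log w$. Hence $f$ attains its maximum on every affine subspace.

## C. Proof of Theorem 3

*Proof.* Let $z^0,z^1,\dots$ be the iterates, and suppose that $\|\nabla f\|_1>\epsilon$ at each of $z^1,\dots,z^N$. Consider the step taken from any one of these points. By (5), $P$ has unit mass there.

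*The selected score exceeds $q$.* One of the $M+2$ terms of

$$
\|\nabla f\|_1=\|r-P\mathbf 1\|_1+\|c-P^\top\mathbf 1\|_1+\sum_{m=1}^M|d_m|
$$

exceeds $\delta$. If it is one of the first two, Pinsker's inequality gives $\max(Q_x,Q_y)>\delta^2/2$. Otherwise $Q_a>\min(\delta/8,\delta^2/b)/\eta$, by the definition of $Q_a$ and because $2Mc_d^2\le b$.

*A scaling gains more than $q/\eta$.* An $x$ update changes neither $\|P\|_1$ nor $s$. If it is selected, (3) shows that it increases $f$ by

$$
r\cdot(x'-x)=\frac1\eta\sum_ir_i\log\frac{r_i}{(P\mathbf 1)_i}=\frac{Q_x}\eta>\frac q\eta .
$$

The same holds for a $y$ update.

*There are no two consecutive $a$ updates among these steps.* After an $a$ update we have $Q_a=0$ by (5), whereas the selected score exceeds $q$.

Thus at least $(N-1)/2$ of the $N$ steps are scalings. No step decreases $f$, and the total increase is at most $c_g$. Therefore

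$$
\frac{N-1}2\cdot\frac q\eta\le c_g,\qquad\text{that is,}\qquad N+1\le2+\frac{2\eta c_g}q .
$$

This proves the iteration bound. Finally, $|\min(D_k\cdot P,0)|\le|d_k|$ for $k\le K$ because $s_k>0$, and $|D_m\cdot P|=|d_m|$ for $m>K$. So the left side of (7) is at most $\|\nabla f\|_1$. ∎

**Remark 2 (variants).** The proof applies unchanged to an inexact $a$ update that does not decrease $f$ and ends with $\|P\|_1=1$ and $Q_a\le q$. It also covers the rule that compares $Q_x/\eta$, $Q_y/\eta$ and $Q_a$, which results from restoring the factor $1/\eta$ in the scores. For that rule, replace $\delta^2/2$ by $\delta^2/(2\eta)$ in the definition of $q$. Each scaling then gains more than $q$, and for $\epsilon\le1$ the count is at most $2+2\eta(M+2)^2\max(8,b)\,c_g\epsilon^{-2}$.

**Remark 3 (the additive term).** Let $\epsilon\le1$ and $A=2+Mc_d$. No iteration is needed unless $\|\nabla f(z^0)\|_1>\epsilon$. In that case, with $w^*$ as in Remark 1, (4) gives $\rho:=\|w^0-w^*\|_1>\epsilon/A$ and $\|w^*\|_1\le A-1$. By (8) and (1),

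$$
\eta c_g\ge\frac{\rho^2}{2(A-1+\rho)}\ge\frac{\epsilon^2}{2A^3},
$$

since the middle expression increases with $\rho$. Hence $2\le4A^3\eta\,c_g\epsilon^{-2}$.

## D. Proof of Theorem 4

*Proof.* Let $P^x,P^y,P^a$ be the matrices after the three updates of a sweep. All have unit mass. Put $\rho_1=\|P^y-P^x\|_1$ and $\rho_2=\|P^a-P^y\|_1$. By (8) and (1), the sweep increases $f$ by an amount $G\ge(\rho_1^2+\rho_2^2)/(2\eta)$.

We have $P^x\mathbf 1=r$ and $(P^y)^\top\mathbf 1=c$, and $d=0$ at the end of the sweep. At that point, therefore,

$$
\|\nabla f\|_1^2\le\big((\rho_1+\rho_2)+\rho_2\big)^2\le5(\rho_1^2+\rho_2^2)\le10\,\eta G .
$$

The gains sum to at most $c_g$, so at most $10\,\eta c_g\epsilon^{-2}$ sweeps end with $\|\nabla f\|_1>\epsilon$. Inequality (7) follows as in Appendix C. ∎
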